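\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\textnormal{\textsc{LinAlloc}}}
\newcommand{\Sym}{\textnormal{\textsc{SymAlloc}}}
\newcommand{\lp}{\mathrm{lp}}

\title{\LARGE \bf A Single-Price Proof for Dynamic Resource Allocation
with Concave Costs of Shortfalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server divides a time-varying resource among $m$ buffered users, each of
whom incurs a concave cost of its long-term average shortfall. Bhimaraju,
Chatterjee, and Varshney showed that, for known mean consumption rates, a
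greedy policy comes within $\mathcal{O}(1/m)$ of the least possible cost per
user. We give a short, self-contained proof. It rests on one identity, which
writes the cumulative shortfall as a running maximum, and one inequality,
which charges every unit of demand either a fixed price or the cost of
missing it. It needs no queue stability theorem, no extreme points, and no
linear-programming optimality, and the constant it gives is sharp. For
unknown consumption rates, we also prove the companion result on symmetric
users, without smoothness assumptions and with one necessary correction.
\end{abstract}

\begin{IEEEkeywords}
Non-convex optimization, Resource allocation, Storage systems
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{eparable} non-convex problems with few coupling constraints
can often be solved almost optimally. General results of this kind are
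obtained from the geometry of convex hulls and their extreme points
\cite{AubinE1976,UdellB2016}.

Bhimaraju, Chatterjee, and Varshney \cite{BhimarajuCV2023}, building on
\cite{BhimarajuZC2022}, study a dynamic problem of this type that arises in
streaming, energy distribution, and supply chains. Users store what they
receive, and are dissatisfied when their store runs out. The main result
\cite[Theorem~2]{BhimarajuCV2023} is that a greedy policy, \Lin{}, is within
$C/m$ of a lower bound valid for all admissible policies. Its proof has two
parts, and we replace both.

{\bf Buffer dynamics. } To compute the average shortfall,
\cite{BhimarajuCV2023} shows that an underserved buffer empties infinitely
often, deduces that its content is sublinear in time, and treats the other
users by comparison with scaled-down policies. We eliminate the buffer from
the recursion, which settles all cases together.

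{\bf Static optimization. } To bound the gap, \cite{BhimarajuCV2023} places a
minimizer of a concave program at a vertex, counts active constraints, and
compares this vertex with an optimal vertex of a linear program. We show
directly that every allocation costs at least as much as the users to whom
\Lin{} gives nothing. Apart from those users, \Lin{} pays for at most one.

\subsection{Contributions}
Our contribution is this shorter proof, which uses only finite sums,
elementary limits, and the definition of concavity. Its two devices,
reflection and pricing, are classical, and are credited in
Remarks~\ref{rem:reflection} and~\ref{rem:compare}. No cited result is
assumed in any proof.

Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:reduction} and
Sec.~\ref{sec:known} contain the entire proof of the main result.
Sec.~\ref{sec:unknown}, which is not needed for it, treats unknown
consumption rates, and Sec.~\ref{sec:conclusion} concludes.

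\section{System Model}
\label{sec:model}

The model is that of \cite{BhimarajuCV2023}. In slot $t\in\{1,2,\ldots\}$,
the server holds $c(t)\ge0$ units and sends $S_i(t)\ge0$ of them to user
$i\in\{1,\ldots,m\}$, who demands $F_i(t)\ge0$. Write $x^+=\max(x,0)$.
Starting from a finite $Q_i(1)\ge0$, the buffer content $Q_i$ and the
shortfall $\kappa_i$ obey
\begin{align}
Q_i(t+1)&=\big(Q_i(t)+S_i(t)-F_i(t)\big)^+,\label{eq:buffer}\\
\kappa_i(t)&=\big(F_i(t)-S_i(t)-Q_i(t)\big)^+.\label{eq:shortfall}
\end{align}
A policy is \emph{feasible} if $\sum_iS_i(t)\le c(t)$ for every $t$. The
dissatisfaction of user $i$ is $V_i(\bar\kappa_i)$, where
$\bar\kappa_i=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\kappa_i(t)$ and
$V_i:[0,\infty)\to[0,\infty)$ is concave and non-decreasing with $V_i(0)=0$.

\subsection{Assumptions}
\label{sec:assumptions}

The sequences $c(t)$ and $F_i(t)$ have finite long-term averages $\bar c>0$
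and $f_i$. A feasible policy is \emph{admissible} if each $S_i(t)$ also has a
long-term average $s_i$, called its rate. For random processes these limits
hold almost surely, and we work on a sample path where they hold. Thus any
dependence between service, demand, and buffer contents is allowed.

\subsection{Objective}

When $\{f_i\}$ are known, the \emph{cost} of a policy is
$\frac1m\sum_iV_i(\bar\kappa_i)$. When they are unknown, with priors
$f_i\sim p_i$, the cost is the expectation of this quantity, and the rates
$\{s_i\}$ are numbers that do not depend on the realized $\{f_i\}$.%
\footnote{This convention is implicit in \cite{BhimarajuCV2023}, and the
bound $\tilde V$ below requires it. For $m=2$, $\bar c=1$, $V_i(x)=x$, and
independent uniform $f_i$ on $[0,1]$, we have $\tilde V=1/8$, whereas rates
tuned to $\{f_i\}$ achieve $\frac12\EX(f_1+f_2-1)^+=1/12$.}
In both cases we seek an admissible policy of least cost.

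\section{Reduction to a Static Problem}
\label{sec:reduction}

Let $\mathcal{S}=\{s\in[0,\infty)^m:\sum_is_i\le\bar c\}$, and define
\begin{align}
\bar V&=\inf_{s\in\mathcal S}\ \frac1m\sum_{i=1}^m
V_i\big((f_i-s_i)^+\big),\label{eq:known}\\
\tilde V&=\inf_{s\in\mathcal S}\ \frac1m\sum_{i=1}^m
\EX_{f_i\sim p_i}V_i\big((f_i-s_i)^+\big).\label{eq:unknown}
\end{align}
The following is \cite[Theorem~1]{BhimarajuCV2023}.

\begin{theorem}
\label{thm:reduction}
Every admissible policy costs at least $\bar V$ when $\{f_i\}$ are known, and
at least $\tilde V$ when they are unknown. Conversely, for $s\in\mathcal S$,
the policy $S_i(t)=s_ic(t)/\bar c$ is admissible, and its cost equals the
objective of \eqref{eq:known} or \eqref{eq:unknown}, respectively, at $s$. In
particular, it has the same optimality gap as $s$.
\end{theorem}

The only fact we need about the dynamics is the next claim.

\begin{claim}
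\label{claim:shortfall}
Under any admissible policy, $\bar\kappa_i$ exists and equals $(f_i-s_i)^+$.
\end{claim}

\begin{proof}
Omit the index $i$, and for $T\ge0$ put
\[
L(T)=\sum_{t=1}^T\kappa(t),\quad
D(T)=\sum_{t=1}^T\big(F(t)-S(t)\big)-Q(1).
\]
By \eqref{eq:buffer} and \eqref{eq:shortfall},
$Q(t+1)-Q(t)=\kappa(t)+S(t)-F(t)$, so $Q(T)=L(T-1)-D(T-1)$. Hence
\eqref{eq:shortfall} reads $\kappa(T)=(D(T)-L(T-1))^+$, that is,
$L(T)=\max\{L(T-1),D(T)\}$. Since $L(0)=0$,
\begin{equation}
L(T)=\max\{0,D(1),\ldots,D(T)\}.\label{eq:max}
\end{equation}
Fix $r>(f-s)^+$. As $D(t)/t\to f-s$, some $B\ge0$ satisfies $D(t)\le B+rt$
for all $t$. Then \eqref{eq:max} gives $D(T)^+\le L(T)\le B+rT$. Divide by
$T$, let $T\to\infty$, and let $r\downarrow(f-s)^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Averaging $\sum_iS_i(t)\le c(t)$ shows that the rates of an admissible policy
lie in $\mathcal S$. For $s\in\mathcal S$, the policy $s_ic(t)/\bar c$ is
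feasible and has rates $s$. By Claim~\ref{claim:shortfall}, the cost of any
admissible policy is the static objective at its rates.
\end{proof}

\begin{remark}
\label{rem:reflection}
Identity \eqref{eq:max} is the discrete reflection formula that goes back to
Lindley \cite{Lindley1952} and Skorokhod \cite{Skorokhod1961}.
Claim~\ref{claim:shortfall} is \cite[Claim~1]{BhimarajuCV2023}, and it also
follows from the rate stability theorem \cite[Theorem~2]{Neely2010}. Both of
those routes must first determine the growth of $Q(T)$, which is the step
that \eqref{eq:max} removes.
\end{remark}

\section{Greedy Algorithm for Known $\{f_i\}$}
\label{sec:known}

A user with $V_i(f_i)=0$ costs nothing under any policy and can be set aside
with rate $0$. So assume $V_i(f_i)>0$ for all $i$, and let $w_i=V_i(f_i)/f_i$.
The policy \Lin{} of \cite{BhimarajuCV2023} minimizes $\sum_iw_i(f_i-s_i)$
over $s\in\mathcal S$ with $s_i\le f_i$, using the greedy rule written out in
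Alg.~\ref{alg:lin}.%
\footnote{Ties are broken arbitrarily. This covers every minimizer with at
most one $s_i\in(0,f_i)$, which is the class used in \cite{BhimarajuCV2023}.
Indeed, while some user is short, a minimizer neither leaves resource unused
nor serves a user of smaller $w_i$. So it is the greedy vector when ties are
ordered by decreasing $s_i/f_i$.}

\begin{algorithm}
\caption{\Lin{} \cite{BhimarajuCV2023}}
\label{alg:lin}
\begin{algorithmic}[1]
\State Relabel the users so that $w_1\ge w_2\ge\cdots\ge w_m$
\For{$i=1,\ldots,m$}
\State $s_i^\lp\gets\min\big\{f_i,\ (\bar c-\sum_{j<i}f_j)^+\big\}$
\EndFor
\State In every slot $t$, send $s_i^\lp c(t)/\bar c$ units to user $i$
\end{algorithmic}
\end{algorithm}

Computing the rates takes one sort and one pass, hence
$\mathcal{O}(m\log m)$ time. We now state the main result,
\cite[Theorem~2]{BhimarajuCV2023}, with an explicit constant.

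\begin{theorem}
\label{thm:main}
\Lin{} is feasible. If $k$ is the last user with $s_k^\lp>0$, then its cost
satisfies
\[
0\le V^{\Lin}-\bar V\le\frac{V_k(f_k-s_k^\lp)}{m}\le\frac Cm,
\]
where $C=\max_iV_i(f_i)$.
\end{theorem}

To see the idea, suppose that the resource is sold at a price $\lambda$. Each
unit of user $i$'s demand is either bought, for $\lambda$, or missed, at an
average cost of at least $w_i$.

\begin{claim}
\label{claim:price}
For all $\lambda\ge0$ and $s_i\ge0$,
\[
V_i\big((f_i-s_i)^+\big)+\lambda s_i\ \ge\ \min(w_i,\lambda)\,f_i .
\]
\end{claim}

\begin{proof}
Let $x=(f_i-s_i)^+\in[0,f_i]$. Concavity and $V_i(0)=0$ give $V_i(x)\ge w_ix$.
So the left side is at least $\min(w_i,\lambda)(x+s_i)$, and $x+s_i\ge f_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By construction $s^\lp\in\mathcal S$, users before $k$ get rate $f_i$, and
users after $k$ get rate $0$. Put $R=\sum_{i>k}V_i(f_i)$. By
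Theorem~\ref{thm:reduction}, \Lin{} is feasible and
\[
m\bar V\le mV^{\Lin}=V_k(f_k-s_k^\lp)+R .
\]
The first term on the right is at most $C$, so it suffices to show
$m\bar V\ge R$. If $k=m$, then $R=0$ and we are done. Otherwise
$s_{k+1}^\lp=0$, which means $\sum_{i\le k}f_i\ge\bar c$. For any
$s\in\mathcal S$, summing Claim~\ref{claim:price} with $\lambda=w_k$ gives
\begin{align*}
\sum_{i=1}^mV_i\big((f_i-s_i)^+\big)+w_k\bar c
&\ \ge\ w_k\sum_{i\le k}f_i+\sum_{i>k}w_if_i\\
&\ \ge\ w_k\bar c+R .
\end{align*}
Cancelling $w_k\bar c$ completes the proof.
\end{proof}

\begin{remark}
\label{rem:compare}
Apart from \cite{BhimarajuCV2023}, the closest work is that of Udell and Boyd
\cite{UdellB2016}, who sharpen \cite{AubinE1976}. They replace each cost by
its convex envelope, here the chord $w_ix$, and show that with one constraint
a suitable optimum of the relaxation loses on at most one term. That approach
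also yields a one-user bound for \Lin{}, once it is combined with rate
stability \cite{Neely2010} and with Dantzig's theorem \cite{Dantzig1957} that
the greedy vector solves the relaxation. Our proof never solves a relaxation,
because it aims only at the cruder bound $R$, and
Claim~\ref{claim:price} reaches $R$ in one step. Pricing a budget is the
Lagrangian method (see Everett \cite{Everett1963}), and the price $w_k$ is
Dantzig's critical ratio. Related knapsack problems, in which splitting an
item is penalized, are studied in \cite{MalagutiMPP2019}.
\end{remark}

\begin{remark}
\label{rem:sharp}
The constant obtained in \cite{BhimarajuCV2023} is a sum of up to two values
$V_i(f_i)$. There, as here, it is independent of $m$ when these values are
uniformly bounded. Our $C$ cannot be replaced by $\theta C$ with $\theta<1$,
for any $m\ge2$. Take $\bar c=1$, $f_1=1+\epsilon$, and
$V_1(x)=(1+\epsilon)x^\epsilon$ with $0<\epsilon<1$, and let $f_i=1$ and
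$V_i(x)=x$ for $i\ge2$. Then $w_1>1$, so \Lin{} serves only user $1$. Serving
only user $2$ lowers the total dissatisfaction by
$1+V_1(\epsilon)-V_1(1+\epsilon)$. Both this saving and $C$ tend to $1$ as
$\epsilon\downarrow0$.
\end{remark}

\section{Unknown Consumption Rates}
\label{sec:unknown}

We turn to the symmetric setting of \cite[Sec.~V]{BhimarajuCV2023}. Here
$V_i=V$ and $p_i=p$ for all $i$, where the density $p$ is supported on
$[a,b]$, $0\le a<b<\infty$, and is non-increasing there. The objective in
\eqref{eq:unknown} is $\frac1m\sum_i\K(s_i)$, where
$\K(s)=\EX_{f\sim p}V((f-s)^+)$ is non-increasing and vanishes for $s\ge b$.

\begin{claim}
\label{claim:shape}
$\K$ is continuous, concave on $[0,a]$, and convex on $[a,\infty)$.
\end{claim}
\begin{proof}
See the Appendix.
\end{proof}

The algorithm \Sym{} of \cite{BhimarajuCV2023} minimizes the objective over
the vectors
\begin{equation}
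(\beta,\underbrace{r,\ldots,r}_{n},0,\ldots,0),\qquad\beta+nr=\bar c,
\label{eq:candidates}
\end{equation}
with $0\le n\le m-1$, $\beta\in[0,a]$, and $r\in[a,b]$. This takes one scalar
minimization for each $n$. We call these vectors, together with the
\emph{equal split} $s_i=\min(b,\bar c/m)$, the \emph{candidates}.

\begin{theorem}
\label{thm:symmetric}
A best candidate $s^*$ attains $\tilde V$. Hence the policy
$S_i(t)=s_i^*c(t)/\bar c$ is optimal.
\end{theorem}

\begin{proof}
The candidates form a non-empty compact subset of $\mathcal S$, so a best one
exists. If $\bar c\ge mb$, the equal split costs $0$. Otherwise, we turn any
$s\in\mathcal S$ into a candidate without raising its cost.

First cap all rates at $b$, and then raise them within $[0,b]$ until they sum
to $\bar c$. If two rates lie in $(0,a)$, vary them within $[0,a]$ with their
sum fixed. The cost is concave on this segment, so one endpoint is no worse,
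and there one of the two rates is $0$ or $a$. Repeat until at most one rate
lies in $(0,a)$. Finally, replace the $n$ rates in $[a,b]$ by their mean,
which by convexity does not raise the cost. The result is the equal split if
$n=m$, and a permutation of \eqref{eq:candidates} otherwise. The last
assertion follows from Theorem~\ref{thm:reduction}.
\end{proof}

\begin{remark}
\label{rem:correction}
The two exchange steps are those of \cite[Claims~4 and~5]{BhimarajuCV2023};
see \cite{BobtcheffGZ2008} for related allocation problems with S-shaped
returns. The simplification here is in Claim~\ref{claim:shape}, whose proof
in \cite{BhimarajuCV2023} uses $V''$ and a finite $V'(0)$.
Theorem~\ref{thm:symmetric} is \cite[Theorem~3]{BhimarajuCV2023} with the
equal split added, and this addition is necessary. For $m=2$, $\bar c=3$,
$V(x)=x$, and $p$ uniform on $[1,2]$, the only vector of the form
\eqref{eq:candidates} is $(1,2)$. It costs $1/4$, while $(3/2,3/2)$ costs
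$1/8$.
\end{remark}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

The guarantee for \Lin{} follows from the identity \eqref{eq:max} and from
Claim~\ref{claim:price} at a single price. Concavity enters only through
$V_i(x)\ge w_ix$ on $[0,f_i]$, so Theorem~\ref{thm:main} holds for all
non-decreasing costs with $V_i(0)=0$ that lie above this chord.

We have not addressed the open questions of \cite{BhimarajuCV2023}. Among
them, finite buffers would require a different argument, since overflow
breaks \eqref{eq:max} and the rates alone no longer determine the shortfall.

\appendix[Proof of Claim~\ref{claim:shape}]

For $s\in[0,a]$, we have $\K(s)=\EX\,V(f-s)$, an average of concave functions
of $s$.

Let $G(x)=\PR(f>x)=\int_x^\infty p$, with $G(\infty)=0$. This function is
continuous, and it is convex on $[a,\infty)$ because $p$, extended by zero,
is non-increasing there. For $y\ge0$, put
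$u(y)=\sup\{u\ge0:V(u)\le y\}\in[0,\infty]$. Since $V$ is non-decreasing and
$V(0)=0$, the events $\{V((f-s)^+)>y\}$ and $\{f>s+u(y)\}$ agree outside the
null event $\{f=s+u(y)\}$. The tail formula for expectations now gives
\[
\K(s)=\int_0^\infty G\big(s+u(y)\big)\,dy .
\]
Each integrand is convex in $s\ge a$, and hence so is $\K$. Each is also
continuous in $s\ge0$ and bounded by $G(u(y))$, whose integral is
$\K(0)\le V(b)$. So $\K$ is continuous by dominated convergence.\hfill$\square$

\end{document}
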